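# The Linearization of M-Estimators by One-Sided Chaining

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Arcones (2000) on the asymptotic linearization of M-estimators defined by minimization. For kernels satisfying a bracketing condition we prove the full theorem, with one misprinted range corrected, and the maximal inequality on which it rests. The proof needs no adaptive truncation, because a chain of increasing lower brackets has nonnegative links and only their lower tails matter. For VC subgraph kernels we prove the theorem with one pointwise hypothesis made locally uniform, which is no restriction when the norming sequence is $o(n^{1/2})$. An example shows that the printed statements are false without these corrections.

*AMS subject classifications:* primary 62F12, secondary 62E20, 60E15.

*Key words and phrases:* M-estimators, bracketing, chaining, stable distributions.

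## 1. INTRODUCTION

We consider M-estimators whose influence function may have infinite variance. Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ on a measurable space $S$, and let $P_n$ be the empirical measure. Let $\theta_0$ be an interior point of $\Theta\subset\mathbb R^d$, and let $g:S\times\Theta\to\mathbb R$ be measurable in its first argument. An M-estimator $\hat\theta_n$ is an approximate minimizer of $P_ng(\cdot,\theta)$ over $\Theta$. The main result of Arcones (2000), cited below as [A], is the expansion

$$a_n(\hat\theta_n-\theta_0)+2^{-1}V^{-1}a_n(P_n-P)\phi\xrightarrow{\Pr}0. \tag{1.1}$$

Here the integrable function $\phi:S\to\mathbb R^d$ plays the part of the gradient of $g$, and $V$ is the matrix of the quadratic term of $Pg$. The positive numbers $a_n$ satisfy $a_n\to\infty$ and $\sup_n a_n^2/n<\infty$. Through (1.1), a stable limit for the sums of the $\phi(X_j)$ passes to the estimator. The result extends work of Huber (1967) and Pollard (1985). It has a VC version [A, Theorem 4] and a bracketing version [A, Theorem 8].

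The difficulty of the bracketing version lies in a maximal inequality [A, Theorem 6]. It is proved there by the adaptive truncation of Bass (1985) and Ossiander (1987). In that method each observation is followed down a chain of partitions until its bracket exceeds a threshold depending on the level. The process is split according to this stopping time, and Bernstein's inequality is applied to the stopped brackets and to the surviving links. The treatments of Pollard (2002), Talagrand (2005), Massart (2007), and van de Geer and Lederer (2013) also truncate at every level. For bracketing with stable limits, see also Andersen, Giné and Zinn (1988).

Our observation is that this can be avoided. If lower brackets $l_0\le l_1\le\cdots$ increase to $f$, then formally

$$(P-P_n)(f-l_0)=\sum_{k\ge1}(P-P_n)(l_k-l_{k-1}).$$

Every link $l_k-l_{k-1}$ is nonnegative. A large value of a link can only decrease the right side, so an upper bound requires no truncation of the links. The lower bound follows on replacing $f$ by $-f$.

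Both ingredients are known. The lower tail bound for sums of nonnegative variables is classical; see Maurer (2003). Increasing lower brackets, formed as running maxima, appear in van de Geer and Lederer (2013, Section 6.1), who follow earlier work of van de Geer and then apply adaptive truncation. That is the closest argument known to us. We have not seen the two ingredients combined to remove the truncation.

We keep the labels of the hypotheses of [A], but write them in terms of

$$f_n(x,t)=n^{-1}a_n^2\bigl(g(x,\theta_0+t/a_n)-g(x,\theta_0)-t'\phi(x)/a_n\bigr),$$

$$W_n(t)=n(P_n-P)f_n(\cdot,t),\qquad \xi_n=a_n(P_n-P)\phi,\qquad \psi(y)=|y|\wedge y^2 .$$

The use of $\psi$ comes from [A] and Klass (1980). This function increases with $|y|$, and $\psi(sy)\le s^2\psi(y)$ for $s\ge1$. If $Y_1,\dots,Y_n$ are independent and $\rho=\sum_jE\psi(Y_j)<\infty$, splitting each variable at $|Y_j|=1$ gives

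$$E\Bigl(\sum_jY_j^2\Bigr)^{1/2}\le\rho+\sqrt\rho,\qquad E\Bigl|\sum_j(Y_j-EY_j)\Bigr|\le2\rho+\sqrt\rho. \tag{1.2}$$

We write $\varepsilon_j$ for independent symmetric signs, independent of the data, and $c$ for a positive constant whose value may change. Probabilities of nonmeasurable events are outer probabilities. In Section 3 we assume the usual measurability needed for symmetrization, as [A] does implicitly.

In Section 2 we reduce (1.1) to two estimates on $W_n$.

In Section 3 we treat VC kernels with textbook tools, in place of the triangular array theorem of Arcones (1999). As printed, [A, Theorem 4] is false. Its condition (A.9) is pointwise, whereas its proof, in checking (C.4), uses that condition uniformly on bounded sets. We prove the theorem under the uniform condition, and also as printed when $a_n^2/n\to0$.

Section 4 contains the main argument and is independent of Section 3. It proves [A, Theorems 6 and 8] without stopping times, symmetrization or any quoted result on empirical processes.

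In Section 5 we recover Ossiander's central limit theorem and give the counterexample. We do not discuss the results of [A] on estimating equations.

## 2. A GENERAL CRITERION FOR LINEARIZATION

The following argument is standard; compare Pollard (1985) and [A, Theorem 1].

**LEMMA 1.** *Suppose that:*

(A.1) $\hat\theta_n\xrightarrow{\Pr}\theta_0$ *and* $P_ng(\cdot,\hat\theta_n)\le\inf_{\theta\in\Theta}P_ng(\cdot,\theta)+o_{\Pr}(a_n^{-2})$.

(A.2) $E[g(X,\theta_0+\theta)-g(X,\theta_0)]=\theta'V\theta+o(|\theta|^2)$ *as* $\theta\to0$, *with* $V$ *symmetric and positive definite.*

(A.3) $\xi_n=O_{\Pr}(1)$.

*Suppose also that, for every* $M<\infty$,

$$\sup_{|t|\le M}|W_n(t)|\xrightarrow{\Pr}0, \tag{2.1}$$

*and that, for some* $\delta>0$ *and every* $\tau>0$,

$$\lim_{M\to\infty}\limsup_{n\to\infty}\Pr\Bigl\{\sup_{M\le|t|\le\delta a_n}|t|^{-2}|W_n(t)|>\tau\Bigr\}=0. \tag{2.2}$$

*Then* (1.1) *holds.*

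*Proof.* Put $t_n=a_n(\hat\theta_n-\theta_0)$. By (A.2),

$$Q_n(t):=a_n^2P_n\bigl(g(\cdot,\theta_0+t/a_n)-g(\cdot,\theta_0)\bigr)=t'Vt+t'\xi_n+W_n(t)+|t|^2\beta(t/a_n),$$

where $\beta(\theta)\to0$ as $\theta\to0$. By (A.1), $Q_n(t_n)\le o_{\Pr}(1)$ and $t_n/a_n\to0$ in probability. Let $\kappa$ be the least eigenvalue of $V$, and use (2.2) with $\tau=\kappa/2$. For each $\eta>0$ we get an $M$ such that, outside an event of probability at most $\eta+o(1)$,

$$|t_n|\le M\qquad\text{or}\qquad \kappa|t_n|^2/4\le|t_n||\xi_n|+1.$$

Hence $t_n=O_{\Pr}(1)$.

The point $t_n^*=-V^{-1}\xi_n/2$ is also $O_{\Pr}(1)$, so $\theta_0+t_n^*/a_n\in\Theta$ with probability tending to one. By (A.1) and (2.1),

$$o_{\Pr}(1)\ge Q_n(t_n)-Q_n(t_n^*)=(t_n-t_n^*)'V(t_n-t_n^*)+o_{\Pr}(1).$$

Thus $t_n-t_n^*\to0$ in probability. ∎

Both versions of the theorem use the next two conditions. The first appears in [A] as (A.7) and again, with $b_n=a_n^2$, as (A.10).

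(A.7) For all $M,\eta>0$, $\;n\Pr\{\sup_{|t|\le M}|f_n(X,t)|\ge\eta\}\to0$.

(A.9) For every $t\in\mathbb R^d$, $\;nE\psi(f_n(X,t))\to0$.

## 3. LINEARIZATION OVER A VC SUBGRAPH CLASS

We use three facts from van der Vaart and Wellner (1996). Call a class $\mathcal F$ with envelope $F$ *Euclidean*, with constants $A,w$, if its covering numbers satisfy

$$N(u\|F\|_{L_2(Q)},\mathcal F,L_2(Q))\le(A/u)^w,\qquad 0<u\le1,$$

for all finitely supported $Q$ with $QF^2>0$. First, a VC subgraph class is Euclidean, with constants depending only on its VC index (their Theorem 2.6.7).

Second, write $|f|_n=(\sum_jf(X_j)^2)^{1/2}$ and $\sigma=\sup_{\mathcal F}|f|_n$. If $\mathcal F$ is Euclidean and contains $0$, Dudley's entropy bound (their Corollary 2.2.8) and $\log y\le y$ give

$$E_\varepsilon\sup_{\mathcal F}\Bigl|\sum_j\varepsilon_jf(X_j)\Bigr|\le c\int_0^\sigma\sqrt{\log N(u,\mathcal F,|\cdot|_n)}\,du\le c\sqrt{\sigma|F|_n}\le c|F|_n, \tag{3.1}$$

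where $c$ depends only on $A$ and $w$.

Third, let $U=\sup_{\mathcal F}|n(P_n-P)f|$ and $U^\circ=\sup_{\mathcal F}|\sum_j\varepsilon_jf(X_j)|$. The symmetrization inequalities (their Lemmas 2.3.1 and 2.3.7) are

$$EU\le2EU^\circ,\qquad \Pr\{U>\eta\}\le4\Pr\{U^\circ>\eta/4\}, \tag{3.2}$$

the second provided that $\Pr\{|n(P_n-P)f|\ge\eta/2\}\le1/2$ for all $f\in\mathcal F$.

**THEOREM 2** ([A, Theorem 4], corrected). *Assume* (A.1)–(A.3), (A.7), (A.9) *and:*

(A.6) *The class* $\{g(\cdot,\theta_0+\theta)-g(\cdot,\theta_0):|\theta|\le\delta_0\}$ *is VC subgraph for some* $\delta_0>0$.

(A.8) *The envelopes* $G_\delta=\sup_{|\theta|\le\delta}|g(\cdot,\theta_0+\theta)-g(\cdot,\theta_0)|$ *satisfy* $E\psi(G_\delta(X)/K)\le c\delta^2K^{-1-q}$ *for some* $c,q>0$, *all small* $\delta$ *and all large* $K$.

*Assume further that either* $a_n^2/n\to0$ *or*

(A.9′) $\sup_{|t|\le M}nE\psi(f_n(X,t))\to0$ *for every* $M<\infty$.

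*Then* (1.1) *holds.*

*Proof.* The functions $f_n(\cdot,t)+n^{-1}a_nt'\phi$, $|t|\le\lambda$, have envelope $H_{n,\lambda}=n^{-1}a_n^2G_{\lambda/a_n}$. For $\lambda\le\delta_0a_n$ they form a Euclidean class with fixed constants. Take $K=n\lambda^2/a_n^2$ in (A.8). Since $a_n^2/n$ is bounded, there are $\lambda_0\ge1$ and $\delta_1\in(0,\delta_0]$ such that

$$nE\psi(\lambda^{-2}H_{n,\lambda}(X))\le c(a_n^2/n)^q\lambda^{-2q},\qquad\lambda_0\le\lambda\le\delta_1a_n. \tag{3.3}$$

By (3.2), (3.1) and (1.2),

$$E\sup_{|t|\le\lambda}|W_n(t)+t'\xi_n|\le cE|H_{n,\lambda}|_n\le c\lambda^{2-q}.$$

Apply Markov's inequality on the shells $2^{i-1}\le|t|\le2^i$. As $\sum_i2^{-qi}<\infty$, we get (2.2) for $W_n(t)+t'\xi_n$, with $\delta=\delta_1/2$. By (A.3) it also holds for $W_n(t)$.

To prove (2.1), fix $M\ge\lambda_0$. The class $\mathcal F_n=\{f_n(\cdot,t):|t|\le M\}$ has envelope $F_n=H_{n,M}+Mn^{-1}a_n|\phi|$. Combining a net for the preceding class with a net for the ball $|t|\le M$ shows that it is Euclidean, with constants independent of $n$. If $e_1,\dots,e_d$ is the standard basis, then $n^{-1}a_n|\phi|\le\sum_l(H_{n,M}+|f_n(\cdot,e_l)|)$. Since $\psi(y+z)\le4\psi(y)+4\psi(z)$, (3.3) and (A.9) give

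$$nE\psi(F_n(X))\le c(a_n^2/n)^q+o(1). \tag{3.4}$$

So $E|F_n|_n=O(1)$, and (A.9′) holds in both cases of the theorem.

Let $\sigma_n=\sup_{\mathcal F_n}|f|_n$ and $0<\eta\le1$. The map $y\mapsto y^2\wedge\eta^2$ is $2\eta$-Lipschitz and bounded by $\psi$. The image of $\mathcal F_n$ under it is therefore Euclidean with envelope $2\eta F_n$ and the same constants. By (3.2) and (3.1),

$$E\sup_{\mathcal F_n}\sum_j\bigl(f(X_j)^2\wedge\eta^2\bigr)\le\sup_{\mathcal F_n}nE\psi(f(X))+c\eta E|F_n|_n\le o(1)+c\eta.$$

By (A.7), the supremum on the left equals $\sigma_n^2$ with probability tending to one. As $\eta$ is arbitrary, $\sigma_n\to0$ in probability, and so does $\sigma_n|F_n|_n$. By (3.1), the symmetrized supremum over $\mathcal F_n$ tends to zero in probability. The second inequality of (3.2) applies for large $n$, by (A.9′) and (1.2), and gives (2.1). Lemma 1 completes the proof. ∎

*Remark.* When $a_n^2/n\to0$, (3.4) forces $\xi_n\to0$ in probability, so these hypotheses make the limit degenerate. Under (A.9′), however, the proof needs (A.8) only to bound the left side of (3.3) by $c\lambda^{-2q}$. That weaker condition allows heavy tails. It holds with $q=1/2$ if $G_\delta\le\delta B$ and $nE\psi(a_nB(X)/n)=O(1)$.

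## 4. LINEARIZATION UNDER BRACKETING CONDITIONS

For a vector $Y=(Y_1,\dots,Y_n)$ of integrable random variables, put

$$D(Y)=\sum_{j=1}^n(EY_j-Y_j).$$

We begin with the classical lower tail estimate, written for $\psi$.

**LEMMA 3.** *Let* $\sigma>0$ *and* $s\ge1$. *If* $Y_1,\dots,Y_n$ *are independent,* $Y_j\ge-\sigma/s$ *and* $\sum_jE\psi(Y_j/\sigma)\le1$, *then*

$$\Pr\{D(Y)>2\sigma s\}\le e^{-s^2}.$$

*Proof.* We have $e^{-y}\le1-y+\psi(y)$ for $y\ge-1$: use the Taylor series when $|y|\le1$, and note that the right side equals $1$ when $y\ge1$. With $U_j=sY_j/\sigma$, this gives $Ee^{-U_j}\le\exp(-EU_j+E\psi(U_j))$. Hence $Ee^{D(U)}\le e^{s^2}$. Apply Markov's inequality to the event $D(U)>2s^2$. ∎

In the next two statements, $X_1,\dots,X_n$ are independent, with arbitrary laws on arbitrary measurable spaces. Let $T$ be a set and, for $t\in T$, let $Z_j(t)$ be a real measurable function of $X_j$. Fix an integer $m$. For $k\ge m$, let $\pi_k:T\to T$ have finite range, and suppose that $\pi_{k+1}t$ determines $\pi_kt$. Let $\Delta_{j,k}(t)$ be a measurable function of $X_j$, depending on $t$ only through $\pi_kt$, such that for all $t$ and $k$

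$$|Z_j(t)-Z_j(\pi_kt)|\le\Delta_{j,k}(t),\qquad\sum_{j=1}^nE\psi(2^k\Delta_{j,k}(t))\le1. \tag{4.1}$$

**THEOREM 4.** *Assume* (4.1). *Suppose that* $\pi_k$ *takes at most* $N_k$ *values, where* $2\le N_k<\infty$. *Let* $a,\mu\ge1$ *and* $s_k=\sqrt{(a+1)\log N_k}$. *Then*

$$\Pr\Bigl\{\sup_t|D(Z(t)-Z(\pi_mt))|>8\mu\sum_{k\ge m}2^{-k}s_k\Bigr\}\le\Pr\Bigl\{\max_{j,t}\Delta_{j,m}(t)>\frac{\mu2^{2-m}}{s_m}\Bigr\}+2\sum_{k\ge m}N_k^{-a}.$$

*Proof.* Dividing $Z$ and $\Delta$ by $\mu$ preserves (4.1), so we take $\mu=1$. We drop the index $j$ and operate on vectors coordinatewise. Put $U(t)=Z(t)-Z(\pi_mt)$ and

$$L_k(t)=\max_{m\le i\le k}\{Z(\pi_it)-\Delta_i(t)\}-Z(\pi_mt).$$

Then $L_k(t)$ depends on $t$ only through $\pi_kt$, and

$$-\Delta_m=L_m\le L_{m+1}\le\cdots\le U,\qquad U-L_k\le2\Delta_k.$$

With $u=2^{2-m}/s_m$, define

$$Y_m=-(\Delta_m\wedge u),\qquad Y_k=L_k-L_{k-1}\in[0,2\Delta_{k-1}]\quad(k>m).$$

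For each $k\ge m$ there are at most $N_k$ vectors $Y_k(t)$. Lemma 3 applies to each of them with $\sigma=2^{2-k}$ and $s=s_k$. So, outside an event of probability at most $\sum_kN_ke^{-s_k^2}=\sum_kN_k^{-a}$,

$$D(Y_k(t))\le8\cdot2^{-k}s_k\qquad\text{for all }t\text{ and all }k\ge m.$$

Suppose that this holds and that $\max_{j,t}\Delta_{j,m}(t)\le u$. Then $L_m=Y_m$, while $EL_m\le EY_m$, so $D(L_m)\le D(Y_m)$. Also, since $U-L_K\ge0$ and $y\le1+\psi(y)$,

$$D(U-L_K)\le2\sum_jE\Delta_{j,K}\le2^{1-K}(n+1).$$

Apply $D$ to the identity $U=L_m+\sum_{m<k\le K}Y_k+(U-L_K)$ and let $K\to\infty$. This gives $D(U(t))\le8\sum_{k\ge m}2^{-k}s_k$ for all $t$. The same argument for $-Z$, with the same $\Delta$, bounds $-D(U(t))$. ∎

The inequality of [A] is a special case. There $\Delta_{j,k}$ is the least function satisfying the first part of (4.1), and the last term has the factor $4$ in place of $2$.

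**COROLLARY 5** ([A, Theorem 6]). *Assume* (4.1). *Let* $N_k=\#\pi_k(T)$ *and* $J=\sum_{k\ge m+2}2^{-k}\sqrt{\log N_k}$. *If* $a\ge4$ *and* $M\ge16(a+2)J$, *then*

$$\begin{aligned}&\Pr\Bigl\{\sup_t\Bigl|\sum_j\varepsilon_j(Z_j(t)-Z_j(\pi_mt))\Bigr|\ge M\Bigr\}\\&\qquad\le\sum_j\Pr\Bigl\{\sup_t\Delta_{j,m}(t)\ge\frac{2^{-5-m}M}{(a+2)J\sqrt{\log N_{m+1}}}\Bigr\}+2\sum_{k\ge m}N_k^{-a}.\end{aligned}$$

*Proof.* If $N_m=1$, the last term exceeds one. Otherwise apply Theorem 4 to the variables $(X_j,\varepsilon_j)$ and the processes $\varepsilon_jZ_j(t)$, whose increments have mean zero. Take $\mu=M/(32J\sqrt{a+2})\ge1$. Since $N_k$ is nondecreasing,

$$8\mu\sum_{k\ge m}2^{-k}s_k\le32\mu J\sqrt{a+1}<M,\qquad\frac{\mu2^{2-m}}{s_m}\ge\frac{2^{-3-m}M}{(a+2)J\sqrt{\log N_{m+1}}}.\qquad∎$$

We return to M-estimators. In (A.12) below, the center $t$ ranges over $|t|\le\lambda$. This is the range in [A, Theorem 7(iv)], from which [A, Theorem 8] is deduced. The range $|t|\le\delta$ printed in the latter is a misprint (see Example 8).

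**THEOREM 6** ([A, Theorem 8]). *Assume* (A.1)–(A.3), (A.7) *and* (A.9). *Suppose that there are* $c,v,\delta_0,\delta_1,\tau_0>0$ *and* $1<q<2$ *such that, for all large* $n$:

(A.11) $nE\psi(|t|^{-q}f_n(X,t))\le c$ *whenever* $1\le|t|\le\delta_0a_n$.

(A.12) $nE\psi\bigl(\omega_{n,\lambda}(X,t,\delta)/(\tau_0\lambda^q\delta)\bigr)\le1$ *whenever* $0<\delta\le\delta_1$, $1\le\lambda\le\delta_0a_n$ *and* $|t|\le\lambda$, *where*

$$\omega_{n,\lambda}(x,t,\delta)=\sup\{|f_n(x,s)-f_n(x,t)|:|s|\le\lambda,\ |s-t|\le\lambda\delta^v\}.$$

*Then* (1.1) *holds.*

*Proof.* We may take $\delta_1\le1/2$. Increasing $v$ then preserves (A.12), so we take $v$ to be an integer.

Let $1\le\lambda\le\delta_0a_n$, let $T$ be a subset of the ball $|t|\le\lambda$, and let $2^{-m}\le\delta_1$. For $k\ge m$, partition $T$ by the grid of half-open cubes of side $\lambda2^{-kv}/\sqrt d$ based at the origin. Let $\pi_k$ send each cell to one of its points, chosen independently of $n$. These partitions are nested and have at most $N_k=2^{bk}$ cells, for some $b=b(d,v)\ge1$. By (A.12), condition (4.1) holds for

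$$Z_j(t)=\frac{f_n(X_j,t)}{\tau_0\lambda^q},\qquad\Delta_{j,k}(t)=\frac{\omega_{n,\lambda}(X_j,\pi_kt,2^{-k})}{\tau_0\lambda^q}.$$

As $s_k\le c\sqrt{ak}$, Theorem 4 gives

$$\begin{aligned}&\Pr\Bigl\{\sup_T|W_n(t)-W_n(\pi_mt)|>c\lambda^q\mu\sqrt{am}\,2^{-m}\Bigr\}\\&\qquad\le n\Pr\Bigl\{\max_t2^m\Delta_{1,m}(t)>4\mu/s_m\Bigr\}+2^{2-am},\end{aligned} \tag{4.2}$$

where $c$ depends only on $d$, $v$ and $\tau_0$. We use (4.2) twice.

For (2.1), let $T$ be the whole ball of fixed radius $\lambda=M\ge1$, and take $a=\mu=1$. For fixed $m$, the first term on the right of (4.2) tends to zero by (A.7), because $\omega_{n,M}\le2\sup_{|t|\le M}|f_n(\cdot,t)|$. On the finite set $\pi_m(T)$, $W_n\to0$ in probability by (A.9) and (1.2). Letting $n\to\infty$ and then $m\to\infty$ proves (2.1).

For (2.2), fix $m$. Given $i\ge1$ with $\lambda=2^i\le\delta_0a_n$, let $T=\{2^{i-1}\le|t|\le2^i\}$, $a=i$ and $\mu=i^3$. By (4.1) and Markov's inequality, the right side of (4.2) is at most

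$$N_m/\psi(4\mu/s_m)+2^{2-i}\le ci^{-2}.$$

By (A.11) and (1.2), $E|W_n(t)|\le c\lambda^q$ on $T$. Hence $\Pr\{\max_{\pi_m(T)}|W_n|>i^2\lambda^q\}\le ci^{-2}$. Together these bounds give

$$\Pr\Bigl\{\sup_{2^{i-1}\le|t|\le2^i}|W_n(t)|>ci^42^{qi}\Bigr\}\le ci^{-2},$$

with $c$ independent of $i$ and $n$. Since $i^42^{qi}=o(4^i)$ and $\sum_ii^{-2}<\infty$, (2.2) holds with $\delta=\delta_0/2$. Lemma 1 completes the proof. ∎

## 5. SOME EXAMPLES

**EXAMPLE 7.** Theorem 4 also gives the central limit theorem of Ossiander (1987). Suppose that the $L_2(P)$ bracketing numbers of $\mathcal F\subset L_2(P)$ satisfy $\int_0^1\sqrt{\log N_{[\,]}(u)}\,du<\infty$. For each $i\ge1$, partition $\mathcal F$ according to a minimal cover by brackets of size $2^{-i}$. The common refinement of the first $k$ partitions has at most $N_k=2^k\prod_{i\le k}N_{[\,]}(2^{-i})$ cells, and $\sum_k2^{-k}\sqrt{\log N_k}<\infty$. Let $\pi_k$ select one function in each cell.

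Take $Z_j(f)=n^{-1/2}f(X_j)$ and $a=\mu=1$. Let $\Delta_{j,k}(f)$ be $n^{-1/2}$ times the width at $X_j$ of the $k$th bracket of $f$. Then (4.1) holds because $\psi(y)\le y^2$. For fixed $m$ there are finitely many widths, all square integrable, so the first term on the right in Theorem 4 tends to zero. Thus, for every $\eta>0$,

$$\lim_{m\to\infty}\limsup_{n\to\infty}\Pr\Bigl\{\sup_{f\in\mathcal F}|\sqrt n(P_n-P)(f-\pi_mf)|>\eta\Bigr\}=0.$$

With the finite-dimensional central limit theorem, this shows that $\mathcal F$ is a Donsker class.

**EXAMPLE 8.** We show that neither correction to [A] can be omitted. Let $X$ be a symmetric sign, $\Theta=\mathbb R^2$, $\theta_0=0$, $\phi=0$, $a_n=\sqrt n$, and

$$g(x,\theta)=|\theta|^2-x\theta_1I\{\theta_2=\theta_1^2\}.$$

Condition (A.2) holds with $V$ the identity, and (A.3) is trivial. The functions $g(\cdot,\theta)$ lie in the span of $1$ and $x$, which gives (A.6). Since $G_\delta\le2\delta$ for $\delta\le1$, (A.8) holds with $q=1$. Next,

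$$f_n(x,t)=|t|^2/n-n^{-1/2}xt_1I\{\sqrt n\,t_2=t_1^2\}.$$

For fixed $t$, the last term is nonzero for at most one $n$, so (A.9) holds. The bound $|f_n(x,t)|\le2|t|/\sqrt n$ for $|t|\le\sqrt n$ gives (A.7) and (A.11). With $v=\delta_0=1$, it also gives $\omega_{n,\lambda}(x,t,\delta)\le6\lambda\delta/\sqrt n$ when $|t|\le\delta\le1$. So (A.12), restricted to $|t|\le\delta$, holds with $\tau_0=6$.

Off the parabola $\theta_2=\theta_1^2$, the criterion $P_ng$ is positive. At the point $(u,u^2)$ it equals $u^2+u^4-\bar X_nu$, where $\bar X_n$ is the sample mean. The exact minimizer is therefore $\hat\theta_n=(u_n,u_n^2)$, where $2u_n+4u_n^3=\bar X_n$. It satisfies (A.1), and $\sqrt n\,u_n$ converges in law to $N(0,1/4)$. But (1.1) would give $\sqrt n\,u_n\to0$ in probability.

## REFERENCES

1. N. T. Andersen, E. Giné, and J. Zinn, The central limit theorem for empirical processes under local conditions: the case of Radon infinitely divisible limits without Gaussian component, *Trans. Amer. Math. Soc.* **308** (1988), 603–635.
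2. M. A. Arcones, Weak convergence for the row sums of a triangular array of empirical processes indexed by a manageable triangular array of functions, *Electron. J. Probab.* **4** (1999), no. 7, 1–17.
3. M. A. Arcones, M-estimators converging to a stable limit, *J. Multivariate Anal.* **74** (2000), 193–221. Cited as [A].
4. R. F. Bass, Law of the iterated logarithm for set-indexed partial sum processes with finite variance, *Z. Wahrsch. Verw. Gebiete* **70** (1985), 591–608.
5. P. J. Huber, The behavior of maximum likelihood estimates under nonstandard conditions, *in* "Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability," Vol. 1, pp. 221–233, Univ. of California Press, Berkeley, 1967.
6. M. J. Klass, Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions, *Ann. Probab.* **8** (1980), 350–367.
7. P. Massart, "Concentration Inequalities and Model Selection," Lecture Notes in Mathematics, Vol. 1896, Springer, Berlin, 2007.
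8. A. Maurer, A bound on the deviation probability for sums of non-negative random variables, *J. Inequal. Pure Appl. Math.* **4** (2003), no. 1, Article 15.
9. M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.* **15** (1987), 897–919.
10. D. Pollard, New ways to prove central limit theorems, *Econometric Theory* **1** (1985), 295–314.
11. D. Pollard, Maximal inequalities via bracketing with adaptive truncation, *Ann. Inst. H. Poincaré Probab. Statist.* **38** (2002), 1039–1052.
12. M. Talagrand, "The Generic Chaining," Springer, Berlin, 2005.
13. S. van de Geer and J. Lederer, The Bernstein–Orlicz norm and deviation inequalities, *Probab. Theory Related Fields* **157** (2013), 225–250; section numbers refer to arXiv:1111.2450.
14. A. W. van der Vaart and J. A. Wellner, "Weak Convergence and Empirical Processes," Springer, New York, 1996.
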